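\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\detV}{\det\nolimits_V}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title[Densities of optimal flows governed by linear control systems]{On the densities of optimal flows governed by linear control systems: absolute continuity and critical exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

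\begin{document}

\begin{abstract}
We ask how far mass can concentrate while a non-autonomous linear control system transports it with least $L^p$ effort. For $p>2$ the Hamiltonian of the problem need not be twice differentiable, and the usual Jacobian estimates break down. We prove that absolute continuity is nevertheless propagated for every $p>1$, with a pointwise interpolation inequality, and that the flow between two bounded, compactly supported densities satisfies a universal $L^2$ estimate. In both situations there is a dichotomy: either an $L^\infty$ estimate holds, or the integrability ($L^1$ and $L^2$, respectively) cannot be improved at all. For an autonomous system with controllability index $\kappa$, bounded initial densities stay bounded before the final time, whatever the target, if and only if $(\kappa-2)(p-2)<1$. For a chain of $\kappa$ integrators with both ends bounded, the condition becomes $\lfloor(\kappa-3)/2\rfloor(p-2)<1$.
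\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The dynamic formulation of optimal transport describes the moving mass as a fluid. In the Euclidean case this picture is supported by a theorem of McCann \cite{McC97}. If the initial measure has a density, then so has the interpolating measure at every time before the last. If the initial density is bounded, the intermediate ones are bounded as well.

Einav, Jiang and M\'esz\'aros \cite{EJM25} established the dynamic formulation for particles which obey a non-autonomous linear control system and pay the $p$-th power of their control, for any $p>1$. Their optimal flow is a curve of measures. Its control field is an average over all the trajectories passing through a given point, so the construction allows both for collisions and for concentration. It is natural to ask whether these occur. In other words, does this fluid have a density, and how large can the density be?

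For $p=2$ the answer is as in the Euclidean case \cite{CGP17,RSP26}. We shall see that in general it depends on the order to which an optimal control can vanish, and that it changes at explicit values of $p$.

\subsection*{The setting and the main results}
Let $T>0$, $p>1$, $q:=p/(p-1)$, and let $M:[0,T]\to\R^{d\times d}$ and $N:[0,T]\to\R^{d\times n}$ be continuous. The cost $c_p(x,y)$ is the least value of $\int_0^T|\alpha|^p\dd t$ among the solutions of
\begin{equation}\label{eq:system}
\gamma'(t)=M(t)\gamma(t)+N(t)\alpha(t),\qquad \gamma(0)=x,\quad\gamma(T)=y.
\end{equation}
Let $\Phi(s,t)$ be the flow of $\gamma'=M\gamma$ from time $s$ to time $t$, and put $B(s):=\Phi(s,0)N(s)$. The following hypothesis is in force throughout.

\begin{assumption}\label{asmp}
For every $\xi\in\R^d\setminus\{0\}$ there is $\tau<T$ such that $B(s)^\top\xi\ne0$ for all $s\in(\tau,T)$.
\end{assumption}

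The generalised Kalman condition \cite[Assumption 2.1]{EJM25} says that some derivative of $B^\top\xi$ of order at most $\lfloor d/n\rfloor$ has a non-zero limit at $T$, so it implies Assumption \ref{asmp} by Taylor's formula. Every controllable system with constant coefficients also satisfies the assumption, by analyticity.

Let $\mu,\nu\in\PP_p(\R^d)$, with $\mu$ absolutely continuous. There is a unique optimal plan for the cost $c_p$. Moving its mass along the optimal trajectories of \eqref{eq:system} gives the \emph{optimal flow} $(\rho_t)_{t\in[0,T]}$, which is the minimiser of the dynamic problem constructed in \cite[\S4]{EJM25}. We identify absolutely continuous measures with their densities, and write $|E|$ for the Lebesgue measure of $E$.

It is convenient to use the moving frame $z=\Phi(t,0)\gamma$, in which the system reads $z'=B\alpha$. The density of $\rho_t$ in this frame, when it exists, is
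\begin{equation}\label{eq:frame}
f_t(z):=\det\Phi(0,t)\,\rho_t(\Phi(0,t)z).
\end{equation}
Set $h(u):=|u|^q/q$ and
\[
H_{s,t}(\xi):=\int_s^t h\big(B(\tau)^\top\xi\big)\dd\tau .
\]
The particle which starts at $x$ is found at time $t$ at the point
\begin{equation}\label{eq:Z}
Z_t(x)=x+\nabla H_{0,t}(\xi(x))
\end{equation}
of the moving frame. Here the covector $\xi(x)$ is, up to a fixed linear map, the Lagrange multiplier of \cite{EJM25}.

We write $X[v]:=v\cdot Xv$ and introduce the \emph{weighted Gramians}
\[
A_{s,t}(\xi)[v]:=\int_s^tD^2h\big(B(\tau)^\top\xi\big)\big[B(\tau)^\top v\big]\dd\tau\in[0,+\infty].
\]
For $p>2$ we agree that $D^2h(0)[w]$ equals $+\infty$ if $w\neq0$ and $0$ if $w=0$. The integrand is comparable to $|B^\top\xi|^{q-2}|B^\top v|^2$, so for $p>2$ the integral may diverge. We therefore consider the subspaces
\[
V(\xi):=\{v\in\R^d:\ A_{0,T}(\xi)[v]<+\infty\}\quad(\xi\ne0),\qquad V(0):=\{0\}.
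\]
Note that $\xi\in V(\xi)$. For $\xi\neq0$ and $t\in(0,T)$ the \emph{distortion coefficients} are
\[
\beta^0_t(\xi):=\frac{\detV A_{t,T}(\xi)}{\detV A_{0,T}(\xi)}\in(0,1],\qquad
\beta^1_t(\xi):=\frac{\detV A_{0,t}(\xi)}{\detV A_{0,T}(\xi)}\in[0,1],
\]
where $\detV$ is the determinant of the restriction of a form to $V=V(\xi)$. Both are homogeneous of degree zero.

\begin{theorem}\label{thm:ac}
Let $p>1$, $t\in(0,T)$ and $\mu,\nu\in\PP_p(\R^d)$, with $\mu$ absolutely continuous.
\begin{enumerate}[(i)]
\item The map $Z_t$ is injective on a set of full $\mu$-measure, $\rho_t$ is absolutely continuous, and for $\mu$-a.e.\ $x$
\[
f_t(Z_t(x))\le \frac{f_0(x)}{\beta_t^0(\xi(x))},\qquad\text{where }\beta^0_t(0):=1 .
\]
\item Suppose that $\nu$ is absolutely continuous too. Then for $\mu$-a.e.\ $x$, either $\xi(x)=0$ and $f_t(x)\le f_0(x)=f_T(x)$, or $m:=\dim V(\xi(x))\geq1$ and
\[
\frac{1}{f_t(Z_t(x))^{1/m}}\ \ge\ \left(\frac{\beta^0_t(\xi(x))}{f_0(x)}\right)^{1/m}+\left(\frac{\beta^1_t(\xi(x))}{f_T(Z_T(x))}\right)^{1/m}.
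\]
\end{enumerate}
\end{theorem}

The coefficients in this theorem need not be bounded away from zero. Even so, when both ends are bounded there is an estimate in which neither $N$ nor $p$ appears.

\begin{theorem}\label{thm:L2}
Let $p>1$, and let $\mu$ and $\nu$ have bounded, compactly supported densities. Then for every $t\in(0,T)$
\[
\norm{\rho_t}_{L^2}^2\le\frac{\norm{\mu}_{L^\infty}\norm{\nu}_{L^\infty}}{\det\Phi(0,t)}\ \big|\Phi(0,T)\spt\mu+\spt\nu\big| .
\]
\end{theorem}

Our third result shows that, unless an $L^\infty$ estimate holds, these two theorems give the exact integrability of the flow. Define
\[
b_t:=\inf_{\xi\ne0}\beta^0_t(\xi),\qquad \bar b_t:=\inf_{\xi\ne0}\max\{\beta^0_t(\xi),\beta^1_t(\xi)\}.
\]
We call a probability measure \emph{uniform} if it is the normalised Lebesgue measure of a bounded Borel set. The letter $U$ always denotes a Borel function $[0,\infty)\to[0,\infty)$ with $U(0)=0$.

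\begin{theorem}\label{thm:dichotomy}
Let $p>1$ and $t\in(0,T)$.
\begin{enumerate}[(i)]
\item If $b_t>0$, then $\norm{f_t}_{L^\infty}\le b_t^{-1}\norm{f_0}_{L^\infty}$ for every target $\nu$, and the constant is optimal. If $b_t=0$, then for every $U$ with $U(r)/r\to\infty$ as $r\to\infty$ there are a uniform $\mu$ and a compactly supported $\nu$ such that $\int U(f_t)\dd z=+\infty$.
\item If $\bar b_t>0$, then $\norm{f_t}_{L^\infty}\le \bar b_t^{-1}\max\{\norm{f_0}_{L^\infty},\norm{f_T}_{L^\infty}\}$. If $\bar b_t=0$, then for every $U$ with $U(r)/r^2\to\infty$ as $r\to\infty$ there are uniform $\mu$ and $\nu$ such that $\int U(f_t)\dd z=+\infty$.
\end{enumerate}
\end{theorem}

All of these alternatives occur for very simple systems. The \emph{controllability index} of a controllable pair of constant matrices is the least $\kappa$ with $\operatorname{rank}(N,MN,\dots,M^{\kappa-1}N)=d$. The \emph{chain of $\kappa$ integrators} is the system $w^{(\kappa)}=\alpha$ in $\R^n$, with state $(w,w',\dots,w^{(\kappa-1)})$. Its index is $\kappa$.

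\begin{theorem}\label{thm:thresholds}
Let $(M,N)$ be constant and controllable, with index $\kappa$.
\begin{enumerate}[(i)]
\item We have $b_t>0$ for all $t\in(0,T)$ if and only if
\[
(\kappa-2)(p-2)<1 .
\]
If this fails, then $b_t=0$ for all $t$ close to $T$. If moreover $T$ is small or the system is a chain of integrators, then $b_t=0$ for all $t\in(0,T)$.
\item For the chain of $\kappa$ integrators and any $t\in(0,T)$, we have $\bar b_t>0$ if and only if
\[
\Big\lfloor\frac{\kappa-3}{2}\Big\rfloor(p-2)<1 .
\]
\end{enumerate}
\end{theorem}

Thus controlling the acceleration keeps densities bounded for every $p$. Under $w'''=\alpha$ this is true precisely for $p<3$, and from $p=3$ on a uniform measure can evolve into a density of infinite entropy. Under $w^{(5)}=\alpha$ with $p\ge3$, the flow between two uniform measures always lies in $L^2$, but at a prescribed time it can lie outside every $L^{2+\varepsilon}$.

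\subsection*{Earlier work connected with these results}
\begin{itemize}
\item Quadratic costs for linear systems were studied in \cite{HPR11,CGP17}, where the problem is reduced to the Euclidean one by linear changes of variables. The work closest to ours is that of Rizzi and Schiavoni Piazza \cite[Theorems 1.6 and 1.7]{RSP26}. They prove absolute continuity and interpolation inequalities for autonomous linear quadratic problems, and they allow a quadratic potential, which we do not. For $p=2$ and constant coefficients, Theorem \ref{thm:ac} is contained in their work. In the quadratic case the distortion coefficients do not depend on the trajectory, so $b_t>0$.
\item For Tonelli Lagrangians, absolute continuity follows from Mather's Lipschitz shortening estimate, see \cite{BB07,FF10} and \cite[Chapter 8]{Vil09}. Interpolation inequalities with distortion coefficients originate in \cite{CEMS01}. They were extended to ideal sub-Riemannian manifolds in \cite{BR19} and to ideal sub-Finslerian manifolds in \cite{Lin26}. In all these works the Hamiltonian is at least $C^2$ near non-trivial minimisers. Ours is singular wherever the control vanishes, if $p>2$.
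\item The condition $b_t>0$ is a measure contraction property at a fixed time. Borza and Tashiro \cite{BT23} showed that the $\ell^p$-Heisenberg group has the measure contraction property for $1<p\le2$ and loses it for $p>2$. See \cite{BMRT24} for general norms, and \cite{BoR25} for its failure in sub-Riemannian structures of higher step. Theorem \ref{thm:thresholds}(i) is a result of this kind for systems with drift, with a threshold which depends on the index.
\end{itemize}
We know of no earlier version of Theorem \ref{thm:ac} for underactuated linear systems with $p\ne2$, and of no counterpart of Theorem \ref{thm:L2} or of the negative parts of Theorems \ref{thm:dichotomy} and \ref{thm:thresholds}.

\subsection*{The new ideas in the proofs}
We take from the classical theory the existence of the optimal map, the use of Alexandrov's theorem, and McCann's use of Minkowski's determinant inequality. The map $\xi$ has an approximate differential $S$, and formally $DZ_t=I+A_{0,t}(\xi)S$. The difficulty is that $A_{0,t}(\xi(x))$ can be infinite on a set of positive mass, and there the chain rule does not apply. Nor can one smooth the cost, solve the smoothed problems and pass to the limit in an estimate, since by Theorem \ref{thm:dichotomy}(i) there need not be any estimate.

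Instead we keep the optimal plan fixed and smooth only the map \eqref{eq:Z}, by Hamiltonians whose Hessians \emph{increase} to $A_{0,t}$. This monotonicity preserves the injectivity of the approximating maps. Their Jacobians then bound the volume of the limiting image from below, because the Lebesgue measure is upper semicontinuous on compact sets. Applied to the midpoint map $(x+Z_T(x))/2$, the same bound forces $S$ to take values in $V(\xi)$, so the infinite part of the Gramian never acts. Applied backwards in time, it gives an exact Monge--Amp\`ere equation on $V(\xi)$.

Theorem \ref{thm:L2} comes from the observation that a flow with bounded ends can compress one direction only if it stretches another, and the total stretching is limited by the volume of the set of midpoints. The examples in Theorem \ref{thm:dichotomy} are built from fine lattices of small cells, each carrying an almost constant covector.

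\subsection*{Organisation of the paper}
In \S\ref{sec:gramians} we construct the monotone approximation. Theorem \ref{thm:ac}(i) is proved in \S\ref{sec:ac}, and Theorems \ref{thm:ac}(ii) and \ref{thm:L2} in \S\ref{sec:MA}. The proofs of Theorems \ref{thm:dichotomy} and \ref{thm:thresholds} occupy \S\ref{sec:concentration} and \S\ref{sec:thresholds}. A few technical arguments are deferred to Appendix \ref{app}.

\section{The Hamiltonians and properties of the weighted Gramians}\label{sec:gramians}

We abbreviate $H:=H_{0,T}$ and $A:=A_{0,T}$.

\subsection{A monotone approximation}

\begin{lemma}\label{lem:trunc}
For $0\le s\le t\le T$ and $k\ge1$ there are even convex functions $H^k_{s,t}\in C^2(\R^d)$, additive with respect to the interval $[s,t]$, whose Hessians $A^k_{s,t}$ have the following properties.
\begin{enumerate}[(i)]
\item $A^k_{s,t}(\xi)[v]$ increases to $A_{s,t}(\xi)[v]$ as $k\to\infty$, for all $\xi,v\in\R^d$.
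\item $\nabla H^k_{s,t}\to\nabla H_{s,t}$ uniformly, and $H_{s,t}-H^k_{s,t}$ is convex.
\item $A^k_{t,T}(\xi)$ is positive definite if $t<T$ and $\xi\ne0$. In particular, $H^k_{t,T}$ and $H_{t,T}$ are strictly convex.
\end{enumerate}
\end{lemma}

\begin{proof}
If $q\ge2$, let $h^k:=h$. If $q<2$, let $h^k(u):=g_k(|u|)$, where
\[
g_k''(r)=(q-1)\min\{r^{q-2},k\},\qquad g_k(0)=g_k'(0)=0 .
\]
This function is quadratic near the origin, and hence $C^2$, with $D^2h^k(0)=(q-1)kI$. At $|u|=r>0$ its Hessian has the radial eigenvalue $g_k''(r)$ and the tangential eigenvalue $g_k'(r)/r$. These are positive and increase to $(q-1)r^{q-2}$ and $r^{q-2}$, respectively. Moreover, $g_k'(r)\to r^{q-1}$ uniformly.

Define $H^k_{s,t}(\xi):=\int_s^th^k(B^\top\xi)\dd\tau$. Monotone convergence gives (i). The gradients converge uniformly, and $H_{s,t}-H^k_{s,t}$ is the limit of the convex functions $H^l_{s,t}-H^k_{s,t}$ as $l\to\infty$, which gives (ii). If $\xi,v\ne0$, then $B^\top\xi$ and $B^\top v$ are both non-zero on an interval ending at $T$, and this gives (iii).
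\end{proof}

We write $H^k:=H^k_{0,T}$ and $A^k:=A^k_{0,T}$. The lemma shows that $V(\xi)$ is a subspace, that each $A_{s,t}(\xi)$ is a finite quadratic form on it, and that $\beta^0_t(\xi)>0$.

The function $H$ is $C^1$, even, strictly convex and $q$-homogeneous. Its Legendre transform $L:=H^*$ is therefore $C^1$, even, strictly convex and $p$-homogeneous, and $\nabla L=(\nabla H)^{-1}$. If a control $\alpha$ steers $z'=B\alpha$ from $x$ to $y$, Young's inequality gives
\[
\xi\cdot(y-x)-H(\xi)\le\frac1p\int_0^T|\alpha|^p\dd t,
\]
with equality if and only if $\alpha=\nabla h(B^\top\xi)$. For $\xi=\nabla L(y-x)$ the latter control does steer $x$ to $y$. Hence $c_p(x,\Phi(0,T)y)=pL(y-x)$, and the optimal trajectory is
\begin{equation}\label{eq:traj}
t\mapsto x+\nabla H_{0,t}\big(\nabla L(y-x)\big).
\end{equation}

\begin{lemma}\label{lem:split}
Let $H=F+G$ with $F,G$ convex and $C^1$. Then $L(v+w)\le F^*(v)+G^*(w)$ for all $v,w\in\R^d$. Equality holds if and only if $v=\nabla F(\zeta)$ and $w=\nabla G(\zeta)$ for some $\zeta$.
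\end{lemma}

\begin{proof}
We have $L(v+w)=\max_\zeta\{(\zeta\cdot v-F(\zeta))+(\zeta\cdot w-G(\zeta))\}$. This is at most $F^*(v)+G^*(w)$, with equality exactly when one $\zeta$ maximises both terms.
\end{proof}

\subsection{Regular covectors}
For $p>2$ we put $\theta:=2-q\in(0,1)$. Then
\begin{equation}\label{eq:hess}
(q-1)|u|^{-\theta}|w|^2\le D^2h(u)[w]\le|u|^{-\theta}|w|^2 .
\end{equation}
We shall also use the standard inequality
\begin{equation}\label{eq:segment}
\int_0^1|u+\tau w|^{-\sigma}\dd\tau\le C_\sigma(|u|+|w|)^{-\sigma},\qquad 0\le\sigma<1 .
\end{equation}
It is clear if $|u|\ge2|w|$. Otherwise it follows from $|u+\tau w|\ge|w||\tau-\tau_0|$, where $\tau_0\in\R$ minimises the left-hand side.

We call $\xi\neq0$ \emph{regular} if $V(\xi)=\R^d$. The next lemma, proved in Appendix \ref{app}, is needed only for our examples.

\begin{lemma}\label{lem:regular}
\leavevmode
\begin{enumerate}[(i)]
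\item Almost every covector is regular. At a regular $\xi$, each $\nabla H_{s,t}$ is differentiable, with differential $A_{s,t}(\xi)$.
\item For all $\xi\ne0$ and $t\in(0,T)$ there are regular $\xi_j\to\xi$ such that $\limsup_j\beta^i_t(\xi_j)\le\beta^i_t(\xi)$ for $i=0,1$. Hence the infima defining $b_t$ and $\bar b_t$ may be taken over regular unit covectors.
\end{enumerate}
\end{lemma}

\section{Non-crossing of trajectories and absolute continuity}\label{sec:ac}

From now on we work in the moving frame, and write $\nu$ for $\Phi(T,0)_\sharp\nu$. The cost is then a multiple of $L(y-x)$. We use the following classical result, see \cite{GM96} and \cite[Theorems 6.1.4 and 6.2.4]{AGS08}. If $L\geq0$ is strictly convex and $p$-homogeneous, $\mu,\nu\in\PP_p(\R^d)$ and $\mu$ is absolutely continuous, then the optimal plan $\pi$ is unique, it is induced by a map $Y$, and $\spt\pi$ is cyclically monotone for the cost. We put $\xi(x):=\nabla L(Y(x)-x)$, so that \eqref{eq:Z} holds and $Z_T=Y$.

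\subsection{The covector field}

\begin{lemma}\label{lem:structure}
There are compact sets $\Omega_1\subset\Omega_2\subset\dots\subset\{0<f_0<\infty\}$, whose union $\Omega$ has full $\mu$-measure, and a Borel field $S$ of symmetric matrices on $\Omega$, such that:
\begin{enumerate}[(i)]
\item $(x,Y(x))\in\spt\pi$ for all $x\in\Omega$;
\item $\xi$ is Lipschitz on each $\Omega_j$, with approximate differential $S$ almost everywhere;
\item $S(x)=0$ if $\xi(x)=0$, and otherwise $S(x)\ge-A^k(\xi(x))^{-1}$ for every $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\{\xi=0\}$ we take $S=0$. The part of $\spt\pi$ off the diagonal is covered by countably many sets $\Gamma=\spt\pi\cap(O\times O')$, where $O$ and $O'$ are disjoint closed balls. Fix a non-empty one. Since it is cyclically monotone, the Rockafellar--R\"uschendorf construction (see \cite{GM96}) gives a function $\varphi$ on $O$ with the following properties. It is a supremum of functions $\mathrm{const}-L(y-\cdot)$ with $y\in O'$, it is finite at some point, and
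\begin{equation}\label{eq:support}
\varphi(x')+L(y-x')\ge\varphi(x)+L(y-x)\qquad\text{for }(x,y)\in\Gamma,\ x'\in O .
\end{equation}
By Lemma \ref{lem:trunc}, $\nabla H$ is strongly monotone near each non-zero point, so $\nabla L$ is locally Lipschitz on $\R^d\setminus\{0\}$. Hence $\varphi$ is finite and semiconvex on $O$. By Alexandrov's theorem it is twice differentiable almost everywhere, and up to a null set $O$ is a countable union of compact sets on which $\nabla\varphi$ is Lipschitz \cite[3.1.8]{Fed69}.

Let $x$ be an interior point of twice differentiability with $(x,y)\in\Gamma$, where $y=Y(x)$. Then \eqref{eq:support} gives $\nabla\varphi(x)=\xi(x)$, and we put $S(x):=D^2\varphi(x)$. Lemma \ref{lem:split}, with $F=H^k$, gives
\[
L(y-x')\le (H^k)^*\big(\nabla H^k(\xi(x))+x-x'\big)+\mathrm{const},
\]
with equality at $x'=x$. The right-hand side is $C^2$ near $x'=x$, and its Hessian at that point is $A^k(\xi(x))^{-1}$. Together with \eqref{eq:support} this proves (iii).

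By inner regularity, $\mu$ is concentrated on countably many disjoint compact sets, each contained in one of the pieces above, on which (i) holds and $0<f_0<\infty$. Let $\Omega_j$ be the union of the first $j$ of them.
\end{proof}

For $F\in C^1(\R^d)$ we define
\[
Z_F(x):=x+\nabla F(\xi(x)),\qquad x\in\Omega .
\]
The next lemma is Monge's non-crossing argument. It is important that $F$ need not correspond to an interval of time.

\begin{lemma}\label{lem:injective}
If $F\in C^1(\R^d)$ is convex and $G:=H-F$ is strictly convex, then $Z_F$ is injective on $\Omega$.
\end{lemma}

\begin{proof}
Suppose that $Z_F(x)=Z_F(x')$. Let $\xi,\xi'$ and $y,y'$ be the corresponding covectors and end points. Then $y'-x=\nabla F(\xi)+\nabla G(\xi')$ and $y-x'=\nabla F(\xi')+\nabla G(\xi)$. By Lemma \ref{lem:split},
\begin{align*}
L(y'-x)+L(y-x')&\le F^*(\nabla F(\xi))+G^*(\nabla G(\xi'))+F^*(\nabla F(\xi'))+G^*(\nabla G(\xi))\\
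&=L(y-x)+L(y'-x').
\end{align*}
The monotonicity of $\spt\pi$ forces equality. So there is $\zeta$ with $\nabla F(\zeta)=\nabla F(\xi)$ and $\nabla G(\zeta)=\nabla G(\xi')$. As $\nabla G$ is injective, $\zeta=\xi'$. Thus $\nabla F(\xi)=\nabla F(\xi')$, and $x=x'$.
\end{proof}

\subsection{Volumes of images}
If $0\le X\le A^k(\xi(x))$ for some $k$, then $X^{1/2}S(x)X^{1/2}\ge-I$ by Lemma \ref{lem:structure}(iii). Consequently
\begin{equation}\label{eq:eigen}
\text{the eigenvalues of $XS(x)$ are real and at least $-1$.}
\end{equation}
In particular, the determinants below are non-negative.

\begin{proposition}\label{prop:volume}
Let $F\in C^1(\R^d)$ and $F_k\in C^2(\R^d)$ be such that $0\le D^2F_k\le A^k$ and $\nabla F_k\to\nabla F$ locally uniformly. Then for every compact $K\subset\Omega$
\[
|Z_F(K)|\ge\int_K\liminf_{k\to\infty}\det\big(I+D^2F_k(\xi)S\big)\dd x .
\]
\end{proposition}

\begin{proof}
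By monotone convergence we may assume that $K\subset\Omega_j$. Let $\lambda_k:=1-1/k$. The function
\[
H-\lambda_kF_k=(H-H^k)+\lambda_k(H^k-F_k)+H^k/k
\]
is strictly convex. So $Z_{\lambda_kF_k}$ is injective and Lipschitz on $K$. The area formula and \eqref{eq:eigen} give
\[
|Z_{\lambda_kF_k}(K)|=\int_K\det\big(I+\lambda_kD^2F_k(\xi)S\big)\dd x\ge\lambda_k^d\int_K\det\big(I+D^2F_k(\xi)S\big)\dd x .
\]
These maps converge to $Z_F$ uniformly on $K$. Their images therefore eventually lie in any given neighbourhood of the compact set $Z_F(K)$, and $\limsup_k|Z_{\lambda_kF_k}(K)|\le|Z_F(K)|$. Fatou's lemma finishes the proof.
\end{proof}

\begin{lemma}\label{lem:range}
For almost every $x\in\Omega$, the range of $S(x)$ is contained in $V(\xi(x))$.
\end{lemma}

\begin{proof}
Apply Proposition \ref{prop:volume} with $F=H/2$, $F_k=H^k/2$ and $K=\Omega_j$. Since $Z_F(K)$ is compact,
\begin{equation}\label{eq:finite}
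\liminf_{k\to\infty}\det(2I+A^kS)<\infty
\end{equation}
almost everywhere on $\Omega$, where $A^k=A^k(\xi(x))$. Fix such a point with $\xi(x)\ne0$. The matrices $(A^k)^{-1}$ decrease to some $W\ge0$, and $Q:=S+W\ge0$. We show that both $W$ and $Q$ take values in $V$.

From $W\le(A^k)^{-1}$ we get $W^{1/2}A^kW^{1/2}\le I$. Hence $A^k[Wv]\le W[v]$ for all $k$ and $v$, and so $Wv\in V$. Next, with $R_k:=(A^k)^{1/2}$, we have $2I+R_kSR_k\ge I+R_kQR_k$, and therefore
\[
\det(2I+A^kS)\ge1+\tr(A^kQ).
\]
The right-hand side is non-decreasing in $k$, so it is bounded by \eqref{eq:finite}. Write $Q=\sum_iw_i\otimes w_i$. Then $\tr(A^kQ)=\sum_iA^k[w_i]$, and every $w_i$ lies in $V$.
\end{proof}

Since $S$ is symmetric, it vanishes on $V^\perp$. For every symmetric $X$, the matrix $XS$ is thus block triangular with respect to $V\oplus V^\perp$, and
\[
\det(I+XS)=\detV(I+XS).
\]
On the right, $X$ and $S$ stand for the operators on $V$ defined by the restricted forms, and $\detV=1$ if $V=\{0\}$. On $V$ the forms $A^k_{s,t}$ converge. We can therefore define, almost everywhere on $\Omega$,
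\[
J_t:=\lim_{k\to\infty}\det(I+A^k_{0,t}S)=\detV(I+A_{0,t}S),\qquad
\bar J:=\lim_{k\to\infty}\det(2I+A^kS).
\]
On $V$, whose dimension we call $m$, let
\[
a:=A^{-1/2}A_{0,t}A^{-1/2},\qquad\Sigma:=I+A^{1/2}SA^{1/2}.
\]
Then $0\le a\le I$, and $\Sigma\ge0$ by passing to the limit in \eqref{eq:eigen}. In this notation
\begin{equation}\label{eq:Jt}
J_t=\det\big(I-a+a^{1/2}\Sigma a^{1/2}\big),\qquad J_T=\det\Sigma,\qquad \bar J=2^{d-m}\det(I+\Sigma).
\end{equation}
If $\xi=0$, then $J_t=J_T=1$. If $\xi\ne0$, then $\det(I-a)=\beta^0_t$ and $\det a=\beta^1_t$, so Minkowski's determinant inequality gives
\begin{equation}\label{eq:minkowski}
J_t^{1/m}\ge(\beta_t^0)^{1/m}+(\beta_t^1J_T)^{1/m}.
\end{equation}

To pass from volumes to densities we use the following fact, proved in Appendix \ref{app}.

\begin{lemma}\label{lem:change}
Let $Z:\Omega\to\R^d$ be injective, and continuous on each $\Omega_j$. Let $J\ge0$ be a Borel function such that $|Z(K)|\ge\int_KJ\dd x$ for all $j$ and all compact $K\subset\Omega_j$. If $J>0$ almost everywhere, then $Z_\sharp\mu$ is absolutely continuous. Whenever $Z_\sharp\mu$ has a density $g$, we have $g(Z)J\le f_0$ almost everywhere on $\Omega$, with equality if $|Z(K)|=\int_KJ\dd x$ for all such $K$.
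\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:ac}(i)]
Since $H-H_{0,t}=H_{t,T}$ is strictly convex, $Z_t$ is injective on $\Omega$ by Lemma \ref{lem:injective}. Proposition \ref{prop:volume}, with $F_k=H^k_{0,t}$, gives $|Z_t(K)|\ge\int_KJ_t\dd x$. Moreover, $J_t\ge\beta^0_t(\xi)>0$ by \eqref{eq:minkowski}. By Lemma \ref{lem:change}, the density $f_t$ exists and
\begin{equation}\label{eq:forward}
f_t(Z_t)\le f_0/J_t\le f_0/\beta^0_t(\xi)\qquad\mu\text{-a.e.}\qedhere
\end{equation}
\end{proof}

\begin{remark}
By the injectivity of $Z_t$, the averages which define the optimal control field in \cite{EJM25} are taken over single trajectories when $\mu$ is absolutely continuous.
\end{remark}

\begin{remark}
Assumption \ref{asmp} was used only in Lemma \ref{lem:trunc}(iii). For $p\ge2$ we have $D^2h^k>0$ everywhere, so at a given time $t$ it can be replaced by controllability on $[t,T]$. This is also necessary for Theorem \ref{thm:ac}(i): without it, the flow towards a Dirac mass lies in a hyperplane at time $t$.
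\end{remark}

\begin{remark}
Strict convexity and $C^1$ regularity of the Hamiltonians would not be enough. Let $d=1$, let $\chi$ be the Cantor function, and replace $H_{0,t}'(\xi)$ by $\xi+\chi(\xi)$ and $H'_{t,T}(\xi)$ by $\xi$. For $\nu=\delta_0$, the particle starting at $-2\xi-\chi(\xi)$ is at $-\xi$ at time $t$. If $\mu$ is uniform on $[-3,0]$, a third of the mass then sits on a null set. The monotone approximation of Lemma \ref{lem:trunc} is what excludes this behaviour.
\end{remark}

\section{A Monge--Amp\`ere equation and the universal $L^2$ estimate}\label{sec:MA}

Proposition \ref{prop:volume} bounds volumes from below only. To make use of the final density we also need the opposite bound at time $T$.

\begin{proposition}\label{prop:MA}
If $\mu$ and $\nu$ are absolutely continuous, then $f_T(Y)\,J_T=f_0$ holds $\mu$-almost everywhere.
\end{proposition}

\begin{proof}
Since $L$ is even, the transpose of $\pi$ is the optimal plan from $\nu$ to $\mu$. We apply \S\ref{sec:ac} to it, and mark the resulting objects with a prime. After shrinking the sets $\Omega_j$, while keeping $\mu(\Omega)=1$, we may assume that $Y(\Omega)\subset\Omega'$ and that $Y'\circ Y$ is the identity on $\Omega$. In particular, $Y$ is injective and $\xi'(Y(x))=-\xi(x)$. We may also assume that $\sup_l\det(I+A^lS)$ is bounded on each $\Omega_j$, because this sequence has a finite limit almost everywhere.

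Let $K\subset\Omega_j$ be compact, so that $Y(K)$ is a compact subset of $\Omega'$. Fix $l$ and let $F:=H-H^l$. As $F$ is even,
\[
Z'_F(Y(x))=Y(x)-\nabla F(\xi(x))=Z_{H^l}(x).
\]
We apply Proposition \ref{prop:volume} to the reversed problem, with $F_k=H^k-H^l$ for $k\ge l$, and the area formula to the Lipschitz map $Z_{H^l}$. This gives
\[
\int_{Y(K)}\det\nolimits_{V(\xi')}\big(I+(A-A^l)(\xi')S'\big)\dd y\le|Z_{H^l}(K)|\le\int_K\det\big(I+A^l(\xi)S\big)\dd x .
\]
Now let $l\to\infty$. On $V(\xi')$ we have $A-A^l\to0$, so the non-negative integrand on the left tends to $1$. Fatou's lemma and dominated convergence yield $|Y(K)|\le\int_KJ_T\dd x$. The reverse inequality is Proposition \ref{prop:volume} with $F_k=H^k$. We conclude by Lemma \ref{lem:change}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ac}(ii)]
We have $f_0/f_t(Z_t)\ge J_t$ by \eqref{eq:forward}, and $J_T=f_0/f_T(Z_T)$ by Proposition \ref{prop:MA}. Where $\xi\ne0$ we insert these relations into \eqref{eq:minkowski}. Where $\xi=0$ we use $J_t=J_T=1$.
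\end{proof}

The next lemma is a lower bound for $J_t$ which involves no distortion coefficient.

\begin{lemma}\label{lem:universal}
$J_T\le J_t\,\bar J$ almost everywhere on $\Omega$.
\end{lemma}

\begin{proof}
Let $W:=(I+\Sigma)^{-1}$. Then $0\le W\le I$ and $\Sigma\ge\Sigma(I+\Sigma)^{-1}=I-W$. By \eqref{eq:Jt} and $0\le a\le I$,
\[
J_t\ge\det\big(I-a^{1/2}Wa^{1/2}\big)=\det\big(I-W^{1/2}aW^{1/2}\big)\ge\det(I-W)=\frac{\det\Sigma}{\det(I+\Sigma)}\ge\frac{J_T}{\bar J}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:L2}]
By \eqref{eq:forward}, Proposition \ref{prop:MA} and Lemma \ref{lem:universal}, we have $f_t(Z_t)\le f_T(Y)J_T/J_t\le f_T(Y)\bar J$. Therefore
\[
\int_{\R^d} f_t^2\dd z=\int_\Omega f_t(Z_t)f_0\dd x\le\norm{f_0}_{L^\infty}\norm{f_T}_{L^\infty}\int_\Omega\bar J\dd x .
\]
Since $2Z_{H/2}(x)=x+Y(x)$, Proposition \ref{prop:volume} gives, for every $j$,
\[
\int_{\Omega_j}\bar J\dd x\le2^d|Z_{H/2}(\Omega_j)|\le|\spt\mu+\spt\nu| .
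\]
This is the estimate in the moving frame. By \eqref{eq:frame}, we have $\norm{f_t}_{L^2}^2=\det\Phi(0,t)\norm{\rho_t}_{L^2}^2$ and $\norm{f_T}_{L^\infty}=\det\Phi(0,T)\norm{\rho_T}_{L^\infty}$. The stated form follows on applying $\Phi(0,T)$ to the sum of the supports.
\end{proof}

\section{Concentration of optimal flows}\label{sec:concentration}

Fix $t\in(0,T)$ and let $\mathbb B$ be the closed unit ball. To a covector $\xi$ we attach
\[
v:=\nabla H(\xi),\qquad\Delta(w):=L(v+w)-L(v)-\xi\cdot w .
\]
The function $\Delta$ is convex, vanishes at $0$ and is positive elsewhere. If $\xi$ is regular, we also set $R:=A(\xi)^{1/2}$ and $a:=R^{-1}A_{0,t}(\xi)R^{-1}$. A \emph{cell} is a quadruple $(\xi,E,E',r)$ in which $\xi$ is a regular unit covector, $E,E'\subset\mathbb B$ are non-empty compact sets, and $r>0$ satisfies
\begin{equation}\label{eq:cell}
r\,|(I-a)E+aE'|<|E| .
\end{equation}

\begin{lemma}\label{lem:cell}
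Let $(\xi,E,E',r)$ be a cell. For all small $\varepsilon>0$ the following statements hold.
\begin{enumerate}[(i)]
\item $\Delta(\varepsilon Rw)<3\varepsilon^2$ if $|w|\le2$, and $\Delta(\varepsilon Rw)>3\varepsilon^2$ if $|w|\ge3$.
\item For every $x_0\in\R^d$, the optimal trajectories from $x_0+\varepsilon RE$ to $x_0+v+\varepsilon RE'$ all lie, at time $t$, in one compact set of volume at most $|\varepsilon RE|/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:regular}(i), the homeomorphism $\nabla H$ has the invertible differential $R^2$ at $\xi$. So $\nabla L$ has differential $R^{-2}$ at $v$, and $\Delta(\varepsilon Rw)=\varepsilon^2|w|^2/2+o(\varepsilon^2)$ uniformly for $|w|\le3$. Since $\Delta$ increases along rays, this gives (i).

By \eqref{eq:traj}, the trajectory from $x_0+\varepsilon Re$ to $x_0+v+\varepsilon Re'$ is at time $t$ at
\[
x_0+\nabla H_{0,t}(\xi)+\varepsilon R\big((I-a)e+ae'+o(1)\big),
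\]
uniformly in $x_0$ and in $e,e'\in\mathbb B$. The inequality \eqref{eq:cell} remains true for a small closed neighbourhood of the compact set $(I-a)E+aE'$, and (ii) follows.
\end{proof}

\begin{proposition}\label{prop:glue}
Suppose that there are cells $(\xi_j,E_j,E_j',r_j)$ such that
\[
u_j|E_j|\to\infty,\qquad\text{where }u_j:=\inf_{s\ge r_j/2}U(s)/s .
\]
Then there are a uniform $\mu$ and a compactly supported $\nu$ with $\int U(f_t)\dd z=+\infty$. If $|E_j|=|E_j'|$ for all $j$, then $\nu$ can be taken uniform.
\end{proposition}

\begin{proof}
\emph{Step 1: the construction.} For $j\ge1$ let $O_j$ be the open ball with centre $2^{-j}e_1$ and radius $2^{-j-3}$. These balls lie in $\mathbb B$, their total volume is at most $1$, and $\operatorname{dist}(O_i,O_j)\ge2^{-i-2}$ for $i<j$.

We may assume that $\xi_j\to\xi_\infty$. We denote by $v_j,\Delta_j$ ($j\le\infty$) and $R_j$ ($j<\infty$) the objects attached to $\xi_j$. The numbers
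\[
\omega_j:=\min\{\Delta_\infty(w):|w|\ge2^{-j-3}\}
\]
are positive and non-increasing, and they depend only on $\xi_\infty$ and $j$. After passing to a subsequence of the cells, we have for all $j$
\begin{equation}\label{eq:fast}
|v_j-v_\infty|\le2^{-j-4},\qquad|\xi_j-\xi_\infty|+\Delta_\infty(v_j-v_\infty)\le\frac{\omega_j}{4},\qquad u_j|E_j||O_j|\ge j .
\end{equation}
In particular, the balls $O_j+v_j$ are disjoint.

Choose $\varepsilon_j$ so small that Lemma \ref{lem:cell} applies and $3\varepsilon_j^2<\omega_j/2$. For each $x_0\in5\varepsilon_jR_j\mathbb Z^d$ with $x_0+\varepsilon_jR_j\mathbb B\subset O_j$, we call
\[
C:=x_0+\varepsilon_jR_jE_j\qquad\text{and}\qquad C':=x_0+v_j+\varepsilon_jR_jE_j'
\]
a \emph{source} of generation $j$ and its \emph{target}. The total volume $m_j$ of the sources of generation $j$ tends to $5^{-d}|O_j||E_j|$ as $\varepsilon_j\to0$. So we may also require $m_j\ge6^{-d}|O_j||E_j|$.

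Let $\mu$ be uniform on the union of all the sources. Let $\nu$ give the mass $\mu(C)$ to each target $C'$, spread uniformly if $|C'|>0$ and arbitrarily otherwise. Then $\nu$ has compact support, and it is uniform if $|E_j|=|E_j'|$ for all $j$.

\smallskip
\emph{Step 2: the optimal plan sends each source to its target.} For $x\in O_i$ and $y\in O_j+v_j$ put
\[
\tilde c(x,y):=L(y-x)+\xi_i\cdot x-\xi_j\cdot(y-v_j)-L(v_j).
\]
This differs from $L(y-x)$ by a bounded function of $x$ and a bounded function of $y$, so it has the same optimal plan. If $i=j$, then $\tilde c(x,y)=\Delta_i(y-x-v_i)$. If $i\ne j$, then
\[
\tilde c(x,y)=\Delta_\infty(y-x-v_\infty)+(\xi_i-\xi_\infty)\cdot x-(\xi_j-\xi_\infty)\cdot(y-v_j)-\Delta_\infty(v_j-v_\infty).
\]
In this case, with $l:=\min\{i,j\}$, we have $|y-x-v_\infty|\ge2^{-l-3}$, and \eqref{eq:fast} gives $\tilde c(x,y)\ge\omega_l/2>3\varepsilon_i^2$. Together with Lemma \ref{lem:cell}(i), this shows that for $x$ in a source $C$ of generation $i$
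\begin{equation}\label{eq:gap}
\tilde c(x,y)<3\varepsilon_i^2\ \text{ if }y\in C',\qquad\tilde c(x,y)>3\varepsilon_i^2\ \text{ if $y$ lies in any other target.}
\end{equation}
Let $\hat\pi$ be the part of the optimal plan outside $\bigcup_C C\times C'$, and let $\hat\mu,\hat\nu$ be its marginals. Since $\mu(C)=\nu(C')$, we have $\hat\mu(C)=\hat\nu(C')$ for every $C$. So $\hat\pi$ can be replaced by a coupling of $\hat\mu$ and $\hat\nu$ concentrated on $\bigcup_CC\times C'$. By \eqref{eq:gap} this strictly lowers the cost unless $\hat\pi=0$. Hence $\hat\pi=0$.

\smallskip
\emph{Step 3: the density at time $t$.} Generation $j$ carries mass at least $m_j$, because $f_0\ge1$ on the sources. By Step 2 and Lemma \ref{lem:cell}(ii), at time $t$ this mass lies in a set of volume at most $m_j/r_j$. The part of that set where $f_t<r_j/2$ carries mass at most $m_j/2$. Therefore
\[
\int_{\R^d}U(f_t)\dd z\ge u_j\int_{\{f_t\ge r_j/2\}}f_t\dd z\ge\frac{u_jm_j}{2}\ge\frac{j}{2\cdot6^{d}}
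\]
for every $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
Both $L^\infty$ estimates follow from Theorem \ref{thm:ac}, since its second part gives
\[
\max\{\beta^0_t,\beta^1_t\}\,f_t(Z_t)\le\max\{f_0,f_T(Z_T)\}\qquad\text{on }\{\xi\ne0\}.
\]
For the remaining claims we use Lemma \ref{lem:regular}(ii).

(i) Let $\xi$ be a regular unit covector. Then $(\xi,\mathbb B,\{0\},r)$ is a cell for every $0<r<1/\beta^0_t(\xi)$. Take $\mu$ uniform on $\varepsilon R\mathbb B$ and $\nu=\delta_v$. Lemma \ref{lem:cell}(ii) gives $\norm{f_t}_{L^\infty}\ge r\norm{f_0}_{L^\infty}$, so the constant $b_t^{-1}$ is optimal. If $b_t=0$, we obtain such cells with $r_j\to\infty$, and Proposition \ref{prop:glue} applies.

(ii) If $\bar b_t=0$, there are regular unit covectors for which $\sigma:=\max\{\beta^0_t,\beta^1_t\}^{1/d}>0$ is arbitrarily small. The matrix $a$ then has an eigenvalue $a_1\ge1-\sigma$ and an eigenvalue $a_2\le\sigma$, and these are distinct once $\sigma<1/2$. In an orthonormal eigenbasis which begins with the corresponding eigenvectors, let $E$ and $E'$ be the centred boxes with half-widths
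\[
d^{-1/2}(1,\sigma,1,\dots,1)\qquad\text{and}\qquad d^{-1/2}(\sigma,1,1,\dots,1).
\]
Then $|E|=|E'|=(4/d)^{d/2}\sigma$. The set $(I-a)E+aE'$ is a box with half-widths at most $d^{-1/2}(2\sigma,2\sigma,1,\dots,1)$, so its volume is at most $4\sigma|E|$. We thus obtain a cell with $r=1/(5\sigma)$, and
\[
|E|\inf_{s\ge r/2}\frac{U(s)}{s}\ge\frac{(4/d)^{d/2}}{10}\inf_{s\ge r/2}\frac{U(s)}{s^2}\longrightarrow\infty\qquad\text{as }\sigma\to0 .
\]
Proposition \ref{prop:glue} completes the proof.
\end{proof}

\section{The critical exponents for autonomous systems}\label{sec:thresholds}

Let $(M,N)$ be constant and controllable, so that $B(s)=e^{-sM}N$. If $p\le2$, then $\beta^0_t$ is continuous and positive on the unit sphere, and $\bar b_t\ge b_t>0$. Both inequalities in Theorem \ref{thm:thresholds} hold in this range. We may therefore assume that $p>2$. Since $\theta=(p-2)/(p-1)$, we have
\begin{equation}\label{eq:convert}
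l\theta<1\iff(l-1)(p-2)<1 .
\end{equation}
The determinant of a symmetric operator between $0$ and $I$ is at most its least eigenvalue. Hence, for regular $\xi$ and any $v\ne0$,
\begin{equation}\label{eq:test}
\beta^0_t(\xi)\le\frac{A_{t,T}(\xi)[v]}{A(\xi)[v]},\qquad\beta^1_t(\xi)\le\frac{A_{0,t}(\xi)[v]}{A(\xi)[v]} .
\end{equation}

\subsection{One bounded end}
We shall use the sublevel set estimate \cite[Proposition 2.1]{CCW99}: if $l\geq1$ and a smooth real function satisfies $|g^{(l)}|\ge c>0$ on an interval, then $|\{|g|\le\lambda\}|\le C_l(\lambda/c)^{1/l}$ there, for all $\lambda>0$.

\begin{proof}[Proof of Theorem \ref{thm:thresholds}(i)]
Suppose first that $(\kappa-1)\theta<1$. The $l$-th derivative of $B(s)^\top\xi$ is $(-1)^l(M^lN)^\top e^{-sM^\top}\xi$. By the definition of $\kappa$, each point of $[0,T]\times\{|\xi|=1\}$ has a product neighbourhood on which one component $g$ of $B^\top\xi$ satisfies $|g^{(l)}|\ge c>0$, for some $l\le\kappa-1$. The sublevel set estimate and compactness give
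\[
\sup_{|\xi|=1}\int_0^T|B^\top\xi|^{-\theta}\dd s<\infty .
\]
So $A(\xi)$ is bounded on the unit sphere, by \eqref{eq:hess}. On the sphere we also have $A_{t,T}(\xi)\ge A^1_{t,T}(\xi)\ge cI$ for some $c>0$, by Lemma \ref{lem:trunc}. Hence $b_t>0$.

Suppose now that $(\kappa-1)\theta\ge1$. There is $\zeta\neq0$ orthogonal to the ranges of $N,\dots,M^{\kappa-2}N$. The analytic function $g(s):=N^\top e^{-sM^\top}\zeta$ is not identically zero, and $g(s)=O(|s|^{\kappa-1})$ near $0$. Assume that there is $s_0\in(0,t)$ such that
\begin{equation}\label{eq:nozero}
g(s-s_0)\ne0\qquad\text{for all }s\in[t,T].
\end{equation}
The covector $\xi:=e^{s_0M^\top}\zeta$ satisfies $B(s)^\top\xi=g(s-s_0)$. Take regular $\xi_j\to\xi$. By \eqref{eq:nozero}, $A_{t,T}(\xi_j)$ stays bounded. On the other hand $B$ never vanishes, so \eqref{eq:hess} and Fatou's lemma give
\[
\liminf_{j\to\infty}\tr A(\xi_j)\ge c\int_0^T|g(s-s_0)|^{-\theta}\dd s=+\infty .
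\]
Thus $b_t=0$ by \eqref{eq:test}.

It remains to arrange \eqref{eq:nozero}. If we choose $s_0\in(0,T)$ with $g(T-s_0)\ne0$, it holds for all $t$ close to $T$. If $g$ has no zero in $(0,T]$, it holds for all $t\in(0,T)$ and $s_0\in(0,t)$. This is the case for small $T$. It is also the case for a chain of integrators, where $g$ is a constant vector times $s^{\kappa-1}$.
\end{proof}

\begin{remark}
In general the failure is confined to late times. If $e^{\omega M}=I$ for some $0<\omega\le T-t$, then $A_{0,T}\le\lceil T/\omega\rceil A_{t,T}$ by periodicity, and so $b_t>0$ for every $p$. An example with $\kappa=3$ is $w'''+w'=\alpha$.
\end{remark}

\subsection{Two bounded ends}
For the chain of $\kappa$ integrators, $\xi\mapsto B(\cdot)^\top\xi$ is an isomorphism onto the space $\mathcal Q$ of $\R^n$-valued polynomials of degree at most $\kappa-1$. For both distortion coefficients to be small, such a polynomial must have many roots on each side of $t$. This is why the relevant number is
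\[
\ell:=\lfloor(\kappa-1)/2\rfloor .
\]

\begin{lemma}\label{lem:poly}
Let $\ell\theta<1$ and $t\in(0,T)$. There is a constant $C$ such that every non-zero $P\in\mathcal Q$ satisfies either
\begin{equation}\label{eq:poly}
\int_0^t|P|^{-\theta}|Q|^2\dd s\le C\int_t^T|P|^{-\theta}|Q|^2\dd s\qquad\text{for all }Q\in\mathcal Q,
\end{equation}
or the same statement with the two intervals exchanged.
\end{lemma}

\begin{proof}
The polynomial $|P|^2$ is non-negative on $\R$. After multiplying $P$ by a constant, we can therefore write $|P(s)|=\prod_i|s-t-z_i|$ for real $s$, with at most $\kappa-1$ complex numbers $z_i$. One of the half-planes $\{\operatorname{Re}z<0\}$ and $\{\operatorname{Re}z>0\}$ contains at most $\ell$ of them. Suppose that the first one contains $l\le\ell$. We prove \eqref{eq:poly}; the other case is symmetric.

For $\delta\in\{1,\frac12,\frac14,\dots\}$ let
\[
I_\delta:=\big[t-\delta t,\ t-\tfrac{\delta}{2}t\big],\qquad I'_\delta:=\big[t+\tfrac\delta2(T-t),\ t+\delta(T-t)\big],\qquad\Lambda_\delta:=\prod_i(\delta+|z_i|)^{-\theta}.
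\]
The constants below do not depend on $\delta$, $P$ or $Q$. On $I_\delta'$ we have $|s-t-z_i|\le C(\delta+|z_i|)$ for all $i$, and so $|P|^{-\theta}\ge c\Lambda_\delta$. On $I_\delta$ we have $|s-t-z_i|\ge c(\delta+|z_i|)$ whenever $\operatorname{Re}z_i\ge0$. For each of the other $l$ roots, \eqref{eq:segment} in $\R^2$ gives
\[
\int_{I_\delta}|s-t-z_i|^{-l\theta}\dd s\le C\delta(\delta+|z_i|)^{-l\theta}.
\]
By H\"older's inequality, $\int_{I_\delta}|P|^{-\theta}\dd s\le C\delta\Lambda_\delta$. Finally, scaling about $t$ and the equivalence of norms on $\mathcal Q$ give $\delta\sup_{I_\delta}|Q|^2\le C\int_{I'_\delta}|Q|^2\dd s$. Altogether,
\[
\int_{I_\delta}|P|^{-\theta}|Q|^2\dd s\le C\Lambda_\delta\int_{I'_\delta}|Q|^2\dd s\le C\int_{I'_\delta}|P|^{-\theta}|Q|^2\dd s .
\]
Summing over $\delta$ proves \eqref{eq:poly}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:thresholds}(ii)]
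By \eqref{eq:convert}, the condition in the theorem is $\ell\theta<1$. If it holds, Lemma \ref{lem:poly} and \eqref{eq:hess} show that each $\xi\ne0$ satisfies $A_{0,t}\le CA_{t,T}$ or $A_{t,T}\le CA_{0,t}$, with $C$ independent of $\xi$. Hence $\bar b_t\ge(1+C)^{-d}$.

Suppose that $\ell\theta\ge1$. Fix $0<s_1<t<s_2<T$ and a unit vector $e\in\R^n$, and let
\[
P_i(s):=\prod_{l=1}^{\ell}(s-s_i-l\varepsilon),\qquad i=1,2 .
\]
Since $2\ell\le\kappa-1$, there are $\xi_\varepsilon$ and $v_\varepsilon$ with $B^\top\xi_\varepsilon=P_1P_2e$ and $B^\top v_\varepsilon=P_2e$. For small $\varepsilon>0$ the zeros of $P_1P_2$ are simple, so $\xi_\varepsilon$ is regular. The integrand of $A(\xi_\varepsilon)[v_\varepsilon]$ is comparable to $|P_1|^{-\theta}|P_2|^{q}$. As $\varepsilon\to0$, its integral over $[t,T]$ stays bounded, while its integral over $[0,t]$ tends to infinity by Fatou's lemma. By \eqref{eq:test}, $\beta_t^0(\xi_\varepsilon)\to0$. Testing with $P_1e$ in place of $P_2e$ gives $\beta^1_t(\xi_\varepsilon)\to0$ in the same way. Hence $\bar b_t=0$.
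\end{proof}

\appendix

\section{Deferred proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:regular}]
For $p\le2$ the function $h$ is $C^2$ and every $\xi\ne0$ is regular, so let $p>2$. Integrands are understood to vanish where $B=0$. By \eqref{eq:hess}, $\xi$ is regular if and only if $\int_0^T|B^\top\xi|^{-\theta}\norm{B}^2\dd s<\infty$.

(i) For a matrix $B\ne0$, choose a unit vector $e$ with $|Be|=\norm{B}$. Since $|B^\top\xi|\ge|Be\cdot\xi|$ and $\theta<1$, we have $\int_{|\xi|\le1}|B^\top\xi|^{-\theta}\dd\xi\le C\norm{B}^{-\theta}$. By Fubini's theorem and homogeneity, almost every $\xi$ is regular.

Next, \eqref{eq:hess} and \eqref{eq:segment} give $|\nabla h(u+w)-\nabla h(u)|\le C|u|^{-\theta}|w|$. For regular $\xi$, the quotient
\[
|\zeta|^{-1}\big|B\big(\nabla h(B^\top(\xi+\zeta))-\nabla h(B^\top\xi)-D^2h(B^\top\xi)B^\top\zeta\big)\big|
\]
is therefore bounded by the integrable function $C|B^\top\xi|^{-\theta}\norm{B}^2$. It tends to $0$ as $\zeta\to0$ for almost every $s$. Dominated convergence gives the differentiability.

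(ii) Fix a regular $\zeta$. By \eqref{eq:segment}, for $0<r\le1$,
\begin{equation}\label{eq:average}
\frac1r\int_0^r|B^\top(\xi+\tau\zeta)|^{-\theta}\dd\tau\le C\big(|B^\top\xi|+r|B^\top\zeta|\big)^{-\theta}.
\end{equation}
Taking $r=1$, we see that $\xi+\tau\zeta$ is regular for almost every $\tau\in(0,1)$. Let $w(s)$ be the squared norm of the restriction of $B(s)^\top$ to $V=V(\xi)$. Then $\int_{\{w>0\}}|B^\top\xi|^{-\theta}w\dd s<\infty$, and in particular $B^\top\xi\ne0$ almost everywhere on $\{w>0\}$. Put
\[
\eta(\tau):=\int_{\{w>0\}}\norm{D^2h(B^\top(\xi+\tau\zeta))-D^2h(B^\top\xi)}\,w\dd s .
\]
By Fubini's theorem, \eqref{eq:average} and dominated convergence, $\frac1r\int_0^r\eta\dd\tau\to0$ as $r\to0$. So there are $\tau_j\to0$ such that $\xi_j:=\xi+\tau_j\zeta$ is regular and $\eta(\tau_j)\to0$. The restrictions to $V$ of $A_{0,t}(\xi_j)$ and $A_{t,T}(\xi_j)$ then converge to those of $A_{0,t}(\xi)$ and $A_{t,T}(\xi)$.

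It remains to check that
\[
\frac{\det X}{\det X'}\le\frac{\detV X}{\detV X'}\qquad\text{whenever }0\le X\le X',\ X'>0 .
\]
Choose an $X'$-orthonormal basis which begins with a basis of $V$. By Fischer's inequality, the determinant of $X$ in this basis is at most the product of the determinants of its two diagonal blocks. The first of these is the right-hand side, and the second is at most $1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:change}]
On each $\Omega_j$ the map $Z$ is a homeomorphism onto its image. So $\lambda(E):=|Z(E)|$ defines a Borel measure on $\Omega$ which is finite on each $\Omega_j$. By inner regularity, $\lambda\ge J\dd x$, and equality on compact sets implies equality of the measures.

If $E$ is a Lebesgue null Borel set, then $\lambda(Z^{-1}(E))=0$. When $J>0$ almost everywhere, it follows that $Z^{-1}(E)$ is Lebesgue null, and hence $\mu$-null. Finally, if $Z_\sharp\mu$ has a density $g$, then by injectivity
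\[
\int_Ef_0\dd x=\int_{Z(E)}g\dd z=\int_Eg(Z)\dd\lambda\ge\int_Eg(Z)J\dd x
\]
for every Borel set $E\subset\Omega$, with equality if $\lambda=J\dd x$.
\end{proof}

\end{document}
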